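\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand\vec[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\vec x}
\newcommand{\z}{\vec z}
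\newcommand{\w}{\vec w}
\newcommand{\s}{\vec s}
\newcommand{\vmu}{\vec \mu}
\newcommand{\wstar}{\vec w^{\ast}}
\newcommand{\tth}{^{(t)}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\figurename}{Algorithm}

\title{Sharp Thresholds for Recovering the Target\\ in Massart Bandits and Online Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kontonis, Tzamos and Zarifis gave efficient algorithms that beat random play in two semi-random models: online classification by margin halfspaces with Massart noise $\eta$, and $k$-arm contextual bandits whose mean rewards lie in $[0,M]$ and follow a linear ranking with gaps at least $\Delta$. We determine how often an efficient learner in these models can make the \emph{correct} decision, assuming the subexponential hardness of Learning with Errors.

In classification, the optimal rate of disagreement with the target halfspace is $\min\{\eta/(1-\eta),1/2\}$. Thus, for $\eta\ge 1/3$, no efficient learner can guarantee to predict the true label better than a coin. For bandits we give a closed formula for the optimal frequency of pulling the best arm. The model requires $M/\Delta\ge k-1$, and the optimal frequency exceeds the trivial $1/k$ if and only if $M/\Delta<k+1$. Without limits on computation, the frequency tends to $1$ for all parameters. Both results follow from a general theorem that identifies the efficiently attainable value of every continuous objective that treats the arms symmetrically. The lower bounds hold for i.i.d.\ rounds with full information, and the matching algorithm handles adversarial contexts with bandit feedback.
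\end{abstract}

\section{Introduction}
\label{sec:intro}

The theory of online classification began with the perceptron \cite{Ros58,Nov62} and was put in general form by the mistake-bound model \cite{Lit88}. When labels are noiseless, predicting the next label and recovering the value of the target are the same task. Under noise whose rate varies from point to point the two tasks come apart. A learner can make up for being wrong where the noise is high by being right where it is low. This paper measures how far apart the tasks are for efficient algorithms.

\paragraph{Massart Noise in the Online Model}
Bounded, or Massart, noise \cite{MN06} was brought to online learning in \cite{BPS09}. We use the version for halfspaces with a margin studied in \cite{DKTZ24}.

\begin{definition}[Online Massart Classification]
\label{def:online}
Fix a unit vector $\wstar\in\R^d$. In round $t=1,\dots,T$:
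\begin{enumerate}
\item An adversary who knows the past picks a rate $\eta_t\le\eta$ and a point $\x\tth$ with $\|\x\tth\|_2\le1$ and $|\wstar\cdot\x\tth|\ge\gamma$.
\item The learner sees $\x\tth$ and predicts $\hat y\tth$. It then sees $y\tth$, which is $\sign(\wstar\cdot\x\tth)$ flipped by a fresh coin with probability $\eta_t$.
\end{enumerate}
The round is a \emph{mistake} if $\hat y\tth\ne y\tth$, and a \emph{target error} if $\hat y\tth\neq\sign(\wstar\cdot\x\tth)$.
\end{definition}

Offline, mistake rate $\eta+\eps$ is attainable in polynomial time \cite{DGT19,CKMY20,CKST24,DZ24}. Online, \cite{DKTZ24} obtained $\eta T+o(T)$ mistakes. A target error is a mistake with probability at least $1-\eta$, so these algorithms have target error rate at most about $\eta/(1-\eta)$. For $\eta\ge1/3$ this bound is no better than that of a coin, although the mistake rate is still well below $1/2$.

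\paragraph{Known Lower Bounds}
Statistical Query (SQ) algorithms cannot efficiently reach mistake rate below $\Omega(\eta)$ \cite{DK22}, and the sharp constant was obtained in \cite{NT22}. For general algorithms, \cite{DKMR22} proved an $\Omega(\eta)$ bound from the subexponential hardness of Learning with Errors (LWE). These theorems concern mistakes, and the rates they exclude are below $1/2$. Hardness at rate $1/2$ is known for agnostic noise \cite{Dan16,Tie23} and, in the SQ model, at the endpoint $\eta=1/2$ \cite{NT22}. This leaves the following question.
\begin{center}
\emph{When an efficient learner beats random play under Massart noise,\\ how often can it make the decision that the target prescribes?}
\end{center}

\paragraph{Massart Bandits}
The question has a richer answer in the bandit model introduced in \cite{DKTZ24}, where a linear score determines the order of the mean rewards but not their values.

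\begin{definition}[Massart Bandits \cite{DKTZ24}]
\label{def:bandit}
Fix a unit vector $\wstar\in\R^d$. In round $t=1,\dots,T$:
\begin{enumerate}
\item An adversary who knows the past picks contexts $\x_1\tth,\dots,\x_k\tth$ in the unit ball whose scores $\wstar\cdot\x_i\tth$ are pairwise at least $\gamma$ apart. It also picks a distribution on $[0,M]^k$ whose mean $\vmu\tth$ satisfies
\[
\wstar\cdot\x_i\tth>\wstar\cdot\x_j\tth\quad\Longrightarrow\quad\mu_i\tth\ge\mu_j\tth+\Delta .
\]
A reward vector $\vec r\tth$ is drawn from this distribution with fresh randomness.
\item The learner sees the contexts, pulls an arm $\alpha\tth$, and observes its reward. With \emph{full information} it observes all of $\vec r\tth$.
\end{enumerate}
The \emph{best arm} of a round is the one with the largest mean, equivalently the largest score.
\end{definition}

The algorithm of \cite{DKTZ24} earns $(1-1/k)\Delta T-o(T)$ more than uniformly random play. That paper points out that the best arm may be much further ahead, and asks whether its bound is optimal for $k>2$.

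Throughout, $k\ge2$ and the rationals $\eta\in(0,1/2)$, $\Delta>0$ and $M>(k-1)\Delta$ are constants, while $d$, $1/\gamma$ and $T$ grow. No instance exists when $M<(k-1)\Delta$.

\begin{definition}[Efficient Guarantees]
\label{def:efficient}
A learner is given $d,\gamma,T$ and may be randomized and improper. It is \emph{efficient} if its running time is polynomial in $d$, $1/\gamma$, $T$ and the bit length of its observations. It \emph{guarantees} a rate for some per-round quantity if there is a polynomial $T_0$ such that, on every instance with $T\ge T_0(d,1/\gamma)$, the expected average of the quantity is at least as good as that rate.
\end{definition}

\begin{remark}[Unbounded Computation]
\label{rem:exp4}
A $(\gamma/4)$-net of the unit sphere contains a vector that selects the best arm in every round. Over such a net, EXP4 \cite{ACFS02} has expected regret $O(M\sqrt{kTd\log(4/\gamma)})$ against that vector. Each pull of another arm costs at least $\Delta$. So an inefficient learner guarantees best-arm frequency $1-\eps$, and target error rate $\eps$, for every $\eps>0$. All the barriers below are computational.
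\end{remark}

\subsection{Our Results}

Our lower bounds use the same assumption as \cite{DKMR22}, stated as Assumption~\ref{asm:lwe}. The first result says that the elementary bound $\eta/(1-\eta)$ cannot be improved.

\begin{theorem}[Recovering the Target]
\label{thm:class}
Consider Definition~\ref{def:online} and let $\delta=\eta/(1-\eta)$.
\begin{enumerate}
\item There is a learner that uses $O(d)$ operations per round and makes at most $\min\{\delta,1/2\}\,T+O(\sqrt T/\gamma)$ target errors in expectation.
\item Under Assumption~\ref{asm:lwe}, no efficient learner guarantees a target error rate below $\min\{\delta,1/2\}$.
\item Under Assumption~\ref{asm:lwe}, if $\eta\ge1/3$, no efficient learner guarantees both mistake rate $\eta+\eps$ and a target error rate below $\delta-\frac{2\delta-1}{1-2\eta}\,\eps$.
\end{enumerate}
\end{theorem}

So weak recovery of the target has a computational threshold at $\eta=1/3$. Above it the two objectives conflict. For example, at $\eta=0.45$, every efficient learner with the mistake bound of \cite{DKTZ24} disagrees with the target on more than $80\%$ of the rounds of some instances.

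Our main result is the corresponding statement for $k$ arms.

\begin{theorem}[Pulling the Best Arm]
\label{thm:best}
Consider Definition~\ref{def:bandit}. Let $S=M/\Delta-(k-1)$ and
\[
V_k(S)=\max_{1\le m\le k}\ \frac{k-S(k-m-1)}{k+m(m-1+S)} .
\]
There is a bandit learner that uses $O(d)$ operations per round and pulls the best arm at least $V_k(S)\,T-O((T/\gamma)^{2/3})$ times in expectation. Under Assumption~\ref{asm:lwe}, no efficient learner guarantees a best-arm frequency above $V_k(S)$, even with full information. Moreover, $V_k(S)>1/k$ if $M/\Delta<k+1$, and $V_k(S)=1/k$ if $M/\Delta\ge k+1$.
\end{theorem}

Room for two extra gaps in the reward range is therefore enough to hide the best arm completely, however many arms there are. For large $k$ there is a second transition at $M/\Delta=k$. For fixed $S$ and $k\to\infty$,
\begin{equation}
\label{eq:asymptotics}
V_k(S)\sim
\begin{cases}
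1-S & \text{if } 0<S<1,\\[2pt]
1/(2\sqrt k) & \text{if } S=1,\\[2pt]
S^2/\big(4(S-1)k\big) & \text{if } 1<S\le2 .
\end{cases}
\end{equation}

Both theorems come from one characterization. The possible mean vectors form the set
\[
\cP=\{\vmu\in[0,M]^k:\ |\mu_i-\mu_j|\ge\Delta\text{ for all }i\ne j\},
\]
which is a disjoint union of $k!$ closed polytopes. A \emph{payoff} is a continuous function $u:[k]\times\cP\to\R$ such that $u(a,\vmu\circ\pi)=u(\pi(a),\vmu)$ for every permutation $\pi$. The payoff of round $t$ is $u(\alpha\tth,\vmu\tth)$, which the learner need not be able to observe. Every function of the rank of the pulled arm is a payoff.

\begin{definition}[Sorted Mixtures]
\label{def:mixture}
A \emph{sorted mixture} is a finitely supported distribution $\lambda$ on $\cP$ whose mean $\bar\vmu$ satisfies $\bar\mu_i-\bar\mu_{i+1}\ge\Delta$ for all $i<k$. The \emph{value} of a payoff is
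\[
V(u)=\inf_{\lambda\text{ sorted}}\ \max_{a\in[k]}\ \E_{\vmu\sim\lambda}[u(a,\vmu)] .
\]
\end{definition}

For instance, let $k=3$, $\Delta=1$ and $M=4$. The uniform distribution on $(4,2,0)$, $(3,4,0)$ and $(3,1,4)$ has mean $(10/3,7/3,4/3)$. It is a sorted mixture in which each arm is best with probability $1/3$.

\begin{theorem}[The Value of Every Payoff]
\label{thm:general}
Let $u$ be a payoff.
\begin{enumerate}
\item Under Assumption~\ref{asm:lwe}, no efficient learner guarantees a payoff above $V(u)$, even with full information and i.i.d.\ rounds.
\item There is a bandit learner that uses $O(d)$ operations per round and has expected total payoff at least $V(u)\,T-O((T/\gamma)^{2/3})$. With full information the error term is $O(\sqrt T/\gamma)$.
\end{enumerate}
\end{theorem}

The lower bound extends to running times and horizons up to $\exp(\log^{2-\eps}(d/\gamma))$, for any fixed $\eps>0$. Applied to rewards, the theorem also answers the question of \cite{DKTZ24}.

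\begin{corollary}[Rewards]
\label{cor:reward}
Under Assumption~\ref{asm:lwe}, the optimal per-round regret against the best arm that efficient learners can guarantee is $(1-1/k)(M-(k-1)\Delta)$. Their optimal per-round advantage over random play is $(k-1)\Delta/2$.
\end{corollary}

For the lower bound, we draw a mean vector from a sorted mixture and let the context be an encryption of its index. The encryption behaves like an erasure channel. Given the secret, a context either determines the index, which is the typical case, or leaves its posterior almost equal to its prior. In the second case the conditional mean reward is close to $\bar\vmu$, which is a legal mean vector. Nothing in between may occur, since an intermediate posterior could bring two arms within $\Delta$ of each other.

We build on the following ideas. The passage from LWE samples to Gaussians that are discrete in a hidden direction comes from \cite{BRST21,GVV22,DKMR22}. Randomizing the spacing and lifting to monomials come from \cite{DK22,DKMR22}. The closest construction is that of \cite{NT22}, whose two distributions are disjoint in a central region and equal outside it. We expect that relabeling it gives an SQ analogue of Theorem~\ref{thm:class}(2) without a margin. However, it moves selected layers along the hidden direction, which a reduction does not know. We instead shift all layers, blur every layer but one, and cover the blurred part with a component that is independent of the message. The upper bound combines convex duality with the update of \cite{CKST24}, which is related to the reweighted losses of \cite{DKTZ24,DZ24}.

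\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $(\vmu\circ\pi)_i=\mu_{\pi(i)}$ and $\avg(\vmu)=\frac1k\sum_i\mu_i$. The standard basis vectors are $\vec e_i$, and $\one\{\cdot\}$ is an indicator. The expression $1\pm x$ stands for a number in $[1-x,1+x]$. Asymptotic notation may hide dependence on $k,\Delta,M,\eta$, the payoff and the mixture.

\section{Hardness from an Erasure Encoding}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:general}(1). We first state the assumption and the one consequence of it that we use.

\begin{assumption}[Subexponential LWE, as in \cite{DKMR22}]
\label{asm:lwe}
Let $c$ be a sufficiently large constant. For every $\beta\in(0,1)$ and every polynomially bounded modulus $q$, no algorithm with $2^{O(n^\beta)}$ time and samples distinguishes the following two distributions with advantage $2^{-O(n^\beta)}$: uniform samples from $\Z_q^n\times\Z_q$, and samples $(\vec a,\vec a\cdot\s+e\bmod q)$. Here the secret $\s$ and each $\vec a$ are uniform in $\Z_q^n$, and $e$ is a discrete Gaussian of parameter $c\sqrt n$.
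\end{assumption}

\begin{fact}[{\cite[Section 2]{DKMR22}, based on \cite{Mic18,GVV22}}]
\label{fact:lwe}
Under Assumption~\ref{asm:lwe}, for all constants $\beta\in(0,1)$ and $C>0$, no algorithm with $2^{O(n^\beta)}$ time and samples distinguishes the following two distributions with constant advantage: uniform samples from $[0,1)^n\times[0,1)$, and samples $(\vec a,\vec a\cdot\s'+e\bmod1)$. Here the secret $\s'$ is uniform in $\{\pm1\}^n$, each $\vec a$ is uniform in $[0,1)^n$, and $e$ is a centered Gaussian with standard deviation $O(n^{-C})$.
\end{fact}

We apply this in dimension $n-1$ with $C=4$. We view a sample as one vector $\vec v\in[0,1)^n$ and put $\s=(-\s',1)$. In the \emph{null case} $\vec v$ is uniform. In the \emph{planted case} its first $n-1$ coordinates are uniform and $\s\cdot\vec v\equiv e\pmod1$. In the analysis we condition $e$ on $|e|\le n^{-3}$, which costs $e^{-\Omega(n^2)}$ in total variation per sample. Let $\chi$ be the density of the conditioned noise. We always assume that $n$ is sufficiently large.

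Let $B=\ln n$, and let $\varphi$ be the density of $\mathcal N(\vec 0,B^2\mathbf I_n)$. Let $h(\sigma)=\max\{0,2-4|\sigma-3/2|\}$. This is a density on $[1,2]$ that is bounded by $2$ and is $4$-Lipschitz. Algorithm~\ref{alg:enc} encodes a message from a set $[L]$ of constant size, and it does not use $\s$. Its output is discrete and can be sampled in time $\poly(n)$ up to total variation $2^{-n}$. We ignore this error.

\begin{figure}[h]
\centering
\fbox{\parbox{5.4in}{
Input: a message $j\in[L]$ and a fresh sample $\vec v$.
\begin{enumerate}
\item Draw $\sigma$ with density $h$.
\item With probability $1/2$ set $\psi=\sigma j/n$. Otherwise draw $\psi$ uniformly from $[1/4,3/4]$.
\item Set $\vec v'=\vec v+\psi\vec e_n\bmod 1$.
\item Draw $\z$ from the grid $(\vec v'+\Z^n)/\sigma$ with probability proportional to $\varphi(\z)$.
\item Return $\vec c=\lfloor n^4\z\rfloor\in\Z^n$.
\end{enumerate}}}
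\caption{The encoder $\Enc(j)$.}
\label{alg:enc}
\end{figure}

Given $\s$, we say that $\vec c$ \emph{shows} $j$ if $|\s\cdot\vec c-jn^3|\le2n$, and that $\vec c$ is \emph{blank} if $|\s\cdot\vec c|\ge n^4/20$. These $L+1$ possibilities are mutually exclusive.

\begin{lemma}
\label{lem:enc}
In the null case the law of $\Enc(j)$ does not depend on $j$. In the planted case, for every $\s$ and $j$:
\begin{enumerate}
\item[(a)] Almost surely, $\Enc(j)$ shows $j$ or is blank.
\item[(b)] $\Enc(j)$ shows $j$ with probability at least $1/(11B\sqrt n)$.
\item[(c)] There is a function $\nu$, independent of $j$, such that $\pr[\Enc(j)=\vec c]=(1\pm O(1/n))\,\nu(\vec c)$ uniformly over blank $\vec c$.
\item[(d)] $\|\Enc(j)\|_\infty\le n^7$ with probability at least $1-2^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the null case $\vec v'$ is uniform and independent of $(\sigma,\psi)$, which gives the first statement. Now consider the planted case and define
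\[
F(\tau)=\int h(\sigma)\sum_{i\in\Z}\chi(\sigma\tau-i)\,d\sigma,
\qquad
F_\ast(\tau)=2\pr_{\sigma,e}\Big[\sigma\tau-e\in\Z+[\tfrac14,\tfrac34]\Big].
\]

\begin{claim}
\label{clm:density}
Write $\tau=\s\cdot\z$. The density of $\z$ is
$(1\pm O(1/n))\,\varphi(\z)\,\big(F(\tau-j/n)+F_\ast(\tau)\big)/2$.
\end{claim}
\begin{proof}
Fix $\sigma$ and $\psi$. Since $s_n=1$, the density of $\vec v'$ is the $\Z^n$-periodic function $f(\vec y)=\sum_i\chi(\s\cdot\vec y-\psi-i)$. Hence $\z$ has density $f(\sigma\z)\varphi(\z)/Z_\sigma(\z)$, where
\[
Z_\sigma(\z)=\sigma^{-n}\sum_{\vec m\in\Z^n}\varphi(\z+\vec m/\sigma)
=\prod_{i=1}^n\ \sum_{l\in\Z}e^{-2\pi^2B^2\sigma^2l^2}\cos(2\pi\sigma lz_i)
\]
by Poisson summation. Each factor is $1\pm3e^{-2\pi^2B^2}$, so $Z_\sigma(\z)=1\pm O(1/n)$ uniformly in $\sigma$ and $\z$. Averaging the nonnegative function $f(\sigma\z)$ over $(\sigma,\psi)$ gives $F(\tau-j/n)$ in the first branch of Step 2, and $F_\ast(\tau)$ in the second.
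\end{proof}

\begin{claim}
\label{clm:shape}
The functions $F$ and $F_\ast$ have the following properties.
\begin{enumerate}
\item[(i)] $F(\tau)=0$ for $n^{-3}<|\tau|\le0.45$, and $\int_{|\tau|\le n^{-3}}F(\tau)\,d\tau\ge1/2$.
\item[(ii)] $F$ is $120$-Lipschitz on each of the two half-lines $|\tau|\ge1/3$.
\item[(iii)] $F_\ast(\tau)=0$ for $|\tau|\le1/10$, and $F_\ast(\tau)\ge c_0$ for $|\tau|\ge2/5$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{claim}
\begin{proof}
(i) If $|\tau|\le0.45$, then $|\sigma\tau|\le0.9$, so only the term $i=0$ contributes. This term vanishes for $|\tau|>n^{-3}$, and its integral over $\tau$ is $\E[1/\sigma]\ge1/2$.

(ii) Substituting $e=\sigma\tau-i$ gives
\[
F(\tau)=\E_e\Big[\sum_{i\in\Z}\frac1{|\tau|}\,h\Big(\frac{i+e}{\tau}\Big)\Big].
\]
Fix $e$. The sum is locally Lipschitz in $\tau\ne0$. At most $|\tau|+1$ indices satisfy $(i+e)/\tau\in[1,2]$. Each such term has derivative at most $(2+4\cdot2)/\tau^2$ in absolute value, wherever it exists. Finally, $10(|\tau|+1)/\tau^2\le120$ for $|\tau|\ge1/3$.

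(iii) If $|\tau|\le1/10$, then $|\sigma\tau-e|<1/4$, so $F_\ast(\tau)=0$. For the lower bound let $A=\Z+[0.26,0.74]$, so that $F_\ast(\tau)\ge2\pr[\sigma|\tau|\in A]$. For $|\tau|\ge2/5$ the interval $(|\tau|,2|\tau|)$ meets the interior of $A$. Indeed, either it is longer than the gaps of $A$, which have length $0.52$, or its left endpoint lies in $[0.4,0.52]$. So $\pr[\sigma|\tau|\in A]$ is positive on this range. It is continuous in $\tau$, and it tends to $0.48$ as $|\tau|\to\infty$ because $\sigma$ has a density. Its infimum is therefore positive, and it does not depend on $n$.
\end{proof}

We now prove (a)--(d). Rounding gives $|\s\cdot\vec c-n^4\tau|\le n$. If $|\tau|>1/10$, then $\vec c$ is blank. If $|\tau|\le1/10$, then by (i) and (iii) the density of $\z$ vanishes unless $|\tau-j/n|\le n^{-3}$, in which case $\vec c$ shows $j$. This proves (a).

Under $\varphi$, the variable $\tau$ is $\mathcal N(0,B^2n)$, whose density on $[-1,1]$ is at least $0.39/(B\sqrt n)$. By Claim~\ref{clm:density} and (i), the event $|\tau-j/n|\le n^{-3}$ has probability at least $(1-o(1))\,0.39/(4B\sqrt n)$. This proves (b).

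Every $\z$ that rounds to a blank vector has $|\tau|\ge1/30$. On this range
\[
F(\tau-j/n)+F_\ast(\tau)=(1\pm O(1/n))\,\big(F(\tau)+F_\ast(\tau)\big).
\]
Indeed, for $1/30\le|\tau|\le2/5$ both $F(\tau-j/n)$ and $F(\tau)$ vanish by (i). For $|\tau|\ge2/5$ they differ by at most $120L/n$ by (ii), while $F_\ast(\tau)\ge c_0$. So (c) holds with $\nu(\vec c)$ equal to the integral of $\varphi(\z)(F(\tau)+F_\ast(\tau))/2$ over the cell that rounds to $\vec c$.

Finally, given $\sigma$ and $\vec v'$, each coordinate of $\z$ is a discrete Gaussian on a grid of spacing at most $1$. By the one-dimensional normalization in Claim~\ref{clm:density} and comparison with an integral, $\pr[|z_i|>n^2]\le2\pr[|\mathcal N(0,B^2)|>n^2-1]$. A union bound gives (d).
\end{proof}

Next we turn the encoding into a bandit instance. Let $\lambda$ put mass $\lambda_j>0$ on $\vmu^j\in\cP$ for $j\in[L]$, and suppose that its mean satisfies
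\begin{equation}
\label{eq:strict}
\bar\mu_i-\bar\mu_{i+1}>\Delta\qquad\text{for all }i<k .
\end{equation}
Let $N=\lceil\sqrt n\ln^2n\rceil$. For $\mathbf C\in(\Z^n)^N$, let $\Phi(\mathbf C)$ list all monomials of degree at most $2LN$ in the entries of $\mathbf C$. Let $H=n^{C_0N}$ for a sufficiently large integer constant $C_0$. One round is generated as follows:
\begin{equation}
\label{eq:round}
J\sim\lambda,\qquad
\mathbf C=(\vec c_1,\dots,\vec c_N),\qquad
\x_a=\vec e_a\otimes\Phi(\mathbf C)/H,\qquad
\vec r=\vmu^J,
\end{equation}
where the blocks $\vec c_l$ are independent runs of $\Enc(J)$. Call $\mathbf C$ \emph{bounded} if all its entries are at most $n^7$ in absolute value.

\begin{lemma}
\label{lem:instance}
Fix $\s$ in the planted case. Independent rounds \eqref{eq:round}, each conditioned on $\mathbf C$ being bounded, form an instance of Definition~\ref{def:bandit} with $\gamma=H^{-2}$ and $d/\gamma\le\exp(O(\sqrt n\ln^3n))$. In each round, the conditional mean $\E[\vec r\mid\mathbf C]$ equals $\vmu^J$ with probability $1-o(1)$.
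\end{lemma}

\begin{proof}
The contexts and $\mathbf C$ determine each other. Boundedness depends only on $\mathbf C$, so conditioning on it leaves the posterior of $J$ unchanged. By Lemma~\ref{lem:enc}(a), each $\mathbf C$ in the support is of one of two kinds.
\begin{itemize}
\item Some block shows a message $j$, and every block shows $j$ or is blank. Then $J=j$ and $\E[\vec r\mid\mathbf C]=\vmu^j$.
\item All blocks are blank. By Lemma~\ref{lem:enc}(c) and Bayes' rule, $\pr[J=j\mid\mathbf C]=(1\pm O(N/n))\lambda_j$. So $\E[\vec r\mid\mathbf C]=\bar\vmu+o(1)$ uniformly. By \eqref{eq:strict}, its coordinates decrease in steps of at least $\Delta$.
\end{itemize}
By Lemma~\ref{lem:enc}(b) and (d), the second kind has probability at most $2\exp(-N/(11B\sqrt n))=o(1)$. It remains to find linear scores that order the arms in the same way as $\E[\vec r\mid\mathbf C]$.

Let $\ell_j(a)=|\{b:\mu^j_b<\mu^j_a\}|$, and define
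\[
D_{j,l}=1+(\s\cdot\vec c_l-jn^3)^2,
\qquad
R_a=(k-a)+n^4\sum_{j=1}^L\sum_{l=1}^N\frac{\ell_j(a)}{D_{j,l}} .
\]
If $\vec c_l$ shows $j$, then $D_{j,l}\le5n^2$. Otherwise it is blank or shows another message, and $D_{j,l}\ge n^6/4$. Terms of the latter type contribute $O(N/n^2)=o(1)$ to $R_a$ in total. For $\mathbf C$ of the second kind we get $R_a=k-a+o(1)$. For $\mathbf C$ of the first kind we get $R_a=W\ell_j(a)+(k-a)+o(1)$, where $W\ge n^2/5$ does not depend on $a$. In both cases the $R_a$ are distinct and correctly ordered.

We clear denominators as in \cite{BRS95}. The function $Q_a=R_a\prod_{j,l}D_{j,l}$ is a polynomial in $\mathbf C$ of degree at most $2LN$. Its coefficients are integers whose absolute values sum to $n^{O(N)}$. The values $Q_1(\mathbf C),\dots,Q_k(\mathbf C)$ are thus distinct integers in the correct order. Let $\vec b$ be the concatenation of the $k$ coefficient vectors, and put $\wstar=\vec b/\|\vec b\|_2$. The dimension is $d\le k(nN+1)^{2LN}=n^{O(N)}$. For $C_0$ large enough, $\|\vec b\|_2\le H$ for every $\s$, and $\|\Phi(\mathbf C)\|_2\le H$ for every bounded $\mathbf C$. Then $\|\x_a\|_2\le1$, and the scores $\wstar\cdot\x_a=Q_a(\mathbf C)/(H\|\vec b\|_2)$ are at least $H^{-2}$ apart.
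\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(1)]
Suppose that an efficient full-information learner guarantees payoff $v>V(u)$. Choose a sorted mixture with
\[
v_0:=\max_a\E_{\vmu\sim\lambda}[u(a,\vmu)]<v .
\]
The vector $\vmu^0$ with $\mu^0_i=M(k-i)/(k-1)$ has gaps larger than $\Delta$. By giving it a small weight we may assume \eqref{eq:strict}. By continuity we may also take the weights and the support to be rational.

We distinguish the planted case from the null case as follows. Generate $T=T_0(d,1/\gamma)$ rounds \eqref{eq:round} from $TN$ samples, and run the learner on them. If some $\mathbf C$ is not bounded, or the learner exceeds its time bound, pull arm $1$ from then on. Compute
\[
U=\frac1T\sum_{t=1}^Tu(\alpha\tth,\vmu^{J_t}),
\]
and answer ``planted'' with probability $1/2+U/(2\|u\|_\infty)$. This uses finitely many values of $u$, to a fixed precision. Nothing here requires $\s$. The total time is $\exp(O(\sqrt n\ln^3n))\le2^{O(n^{0.6})}$.

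In the null case, $J_t$ is independent of the earlier rounds and the current contexts, by Lemma~\ref{lem:enc}. It is therefore independent of $\alpha\tth$, and $\E[U]\le v_0$.

In the planted case, fix $\s$. The run is within total variation $TN(e^{-\Omega(n^2)}+2^{-n})=o(1)$ of a run on the instance of Lemma~\ref{lem:instance}. On that instance the expected average payoff is at least $v$, and $\vmu\tth=\vmu^{J_t}$ with probability $1-o(1)$ in each round. Hence $\E[U]\ge v-o(1)$.

The distinguisher has constant advantage, which contradicts Fact~\ref{fact:lwe}. If the learner's time and horizon are $\exp(\log^{2-\eps}(d/\gamma))$ with $\eps\in(0,1)$, the same proof applies with $\beta=1-\eps/3$.
\end{proof}

\section{A Matching Online Algorithm}
\label{sec:upper}

In this section we prove Theorem~\ref{thm:general}(2). The learner cannot observe its payoff, so we first bound the payoff from below by a linear function of the mean rewards.

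\begin{lemma}
\label{lem:dual}
For every payoff $u$ there are a probability vector $\vec q\in\R^k$ and weights $\kappa_1,\dots,\kappa_{k-1}\ge0$ such that
\[
\sum_{a=1}^kq_a\,u(a,\vmu)\ \ge\ V(u)-\sum_{i=1}^{k-1}\kappa_i(\Delta-\mu_i+\mu_{i+1})
\qquad\text{for all }\vmu\in\cP .
\]
\end{lemma}
\begin{proof}
Let $\mathcal K\subset\R^{2k-1}$ be the convex hull of the vectors
\[
\big((u(a,\vmu)-V(u))_{a\le k},\ (\Delta-\mu_i+\mu_{i+1})_{i<k}\big),\qquad\vmu\in\cP .
\]
A point of $\mathcal K$ with all coordinates negative would give a sorted mixture in which every arm has payoff below $V(u)$. So $\mathcal K$ is disjoint from the open negative orthant. By separation, some nonzero $(\vec q,\vec\kappa)\ge\vec 0$ has nonnegative inner product with every point of $\mathcal K$. At the vector $\mu^0_i=M(k-i)/(k-1)$ the last $k-1$ coordinates are negative, so $\vec q\ne\vec 0$. Rescale so that $\sum_aq_a=1$.
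\end{proof}

Algorithm~\ref{alg:main} ranks the arms by its current scores and plays position $a$ with probability $q_a$. Its update keeps the $\vec\kappa$-weighted gaps between neighboring positions large on average.

\begin{figure}[h]
\centering
\fbox{\parbox{5.4in}{
Set $\w^{(1)}=\vec 0$, $\rho=(\gamma^2T)^{-1/3}$ and $\zeta=\gamma\sqrt{\rho/T}$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\pi$ list the arms in nonincreasing order of $\w\tth\cdot\x_a\tth$. Put $\z_i=\x\tth_{\pi(i)}-\x\tth_{\pi(i+1)}$.
\item With probability $\rho$, pull a uniformly random arm $b$ and set $\hat{\vec r}=(k/\rho)\,r_b\tth\vec e_b$. Otherwise draw $a\sim\vec q$, pull $\pi(a)$, and set $\hat{\vec r}=\vec 0$.
\item Set $\w^{(t+1)}=\w\tth-\zeta\vec g\tth$, where
\[
\vec g\tth=\sum_{i=1}^{k-1}\kappa_i\,\big(\Delta-\hat r_{\pi(i)}+\hat r_{\pi(i+1)}\big)\,\frac{\z_i}{\w\tth\cdot\z_i+\gamma}.
\]
\end{enumerate}
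With full information, never explore, and use $\hat{\vec r}=\vec r\tth$ and $\zeta=\gamma/\sqrt T$.}}
\caption{Attaining the value of a payoff.}
\label{alg:main}
\end{figure}

Let $\pi_t$ be the order used in round $t$, and define the shortfall
\[
\Lambda_t=\sum_{i<k}\kappa_i\big(\Delta-\mu\tth_{\pi_t(i)}+\mu\tth_{\pi_t(i+1)}\big).
\]
Write $\mathbf E_t$ for expectation given the past and the adversary's choices in round $t$. The next claim is the pointwise inequality of \cite{CKST24}, applied to each neighboring pair.

\begin{claim}
\label{clm:progress}
It holds that $\mathbf E_t[\vec g\tth]\cdot(\w\tth-\wstar)\ge\Lambda_t$.
\end{claim}
\begin{proof}
We drop the index $t$. Since $\mathbf E_t[\hat{\vec r}]=\vmu$, the left side equals $\sum_i\kappa_i\xi_if_i$, where
\[
\xi_i=\Delta-\mu_{\pi(i)}+\mu_{\pi(i+1)},
\qquad
f_i=\frac{\w\cdot\z_i-\wstar\cdot\z_i}{\w\cdot\z_i+\gamma}.
\]
The denominator is positive because $\w\cdot\z_i\ge0$. If $\wstar\cdot\z_i\ge\gamma$, then $\xi_i\le0$ and $f_i\le1$. Otherwise $\wstar\cdot\z_i\le-\gamma$, so $\xi_i>0$ and $f_i\ge1$. In both cases $\xi_if_i\ge\xi_i$.
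\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(2)]
We may assume that $T\ge\gamma^{-2}$, since otherwise the bounds are trivial. Expanding $\|\w^{(t+1)}-\wstar\|_2^2$ and telescoping gives
\[
\sum_{t=1}^T\vec g\tth\cdot(\w\tth-\wstar)\le\frac1{2\zeta}+\frac\zeta2\sum_{t=1}^T\|\vec g\tth\|_2^2 .
\]
We have $\|\vec g\tth\|_2\le2\|\vec\kappa\|_1(\Delta+\|\hat{\vec r}\|_\infty)/\gamma$ and $\mathbf E_t\|\hat{\vec r}\|_\infty^2\le k^2M^2/\rho$. By Claim~\ref{clm:progress}, it follows that $\E[\sum_t\Lambda_t]=O(\sqrt{T/\rho}/\gamma)$. By the symmetry of $u$ and Lemma~\ref{lem:dual} applied to $\vmu\tth\circ\pi_t$,
\[
\mathbf E_t[u(\alpha\tth,\vmu\tth)]
\ge\sum_aq_a\,u(a,\vmu\tth\circ\pi_t)-2\rho\|u\|_\infty
\ge V(u)-\Lambda_t-2\rho\|u\|_\infty .
\]
Summing over $t$, the total loss is $O(\sqrt{T/\rho}/\gamma+\rho T)=O((T/\gamma)^{2/3})$. With full information there is no exploration term and $\|\vec g\tth\|_2=O(1/\gamma)$, so the loss is $O(\sqrt T/\gamma)$.
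\end{proof}

\begin{remark}[Precision]
The constants $\vec q$ and $\vec\kappa$ are built into the algorithm. Rational approximations of them satisfy Lemma~\ref{lem:dual} with $V(u)-\eps$, for any fixed $\eps>0$. Claim~\ref{clm:progress} holds for every $\w\tth$, so the iterates may be rounded to $O(\log(dT/\gamma))$ bits. Thus every rate below $V(u)$ is guaranteed in the sense of Definition~\ref{def:efficient}.
\end{remark}

\section{The Best-Arm Threshold}
\label{sec:value}

In this section we evaluate $V(u)$ for the payoff $u_{\mathrm{best}}(a,\vmu)=\one\{\mu_a=\max_i\mu_i\}$ and deduce Theorems~\ref{thm:best} and~\ref{thm:class}.

\begin{lemma}
\label{lem:value}
It holds that $V(u_{\mathrm{best}})=V_k(S)$.
\end{lemma}
\begin{proof}
Rescale so that $\Delta=1$ and $M=k-1+S$. Let $v_m$ be the $m$-th fraction in the definition of $V_k(S)$. Rearranging shows that, for every real $p$,
\begin{equation}
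\label{eq:vm}
p\ge v_m\quad\Longleftrightarrow\quad(k-m)(S-1+p)\ge(m+S)(1-mp),
\end{equation}
and that equality on one side is equivalent to equality on the other.

\begin{claim}
\label{clm:weak}
In every sorted mixture, some arm is best with probability at least $\max_mv_m$.
\end{claim}
\begin{proof}
Let $p$ be the largest probability with which a single arm is best. Then $p\ge1/k=v_k$. Fix $m<k$, put $b=k-m$, and define
\[
G(\vmu)=\sum_{j>m}\big(\mu_1-\mu_j-(j-1)\big)
=b\mu_1-\sum_{j>m}\mu_j-b(k-1)+\binom b2 .
\]
Since $G$ is affine and the mixture is sorted, $\E[G]\ge0$.

Let $\vmu\in\cP$ have best arm $J$. Any $b$ coordinates of $\vmu$ sum to at least $\binom b2$, so $G(\vmu)\le b(\mu_1-k+1)$. This is at most $bS$. If $J\ne1$, then $\mu_1\le M-1$ and it is at most $b(S-1)$. If $J>m$, we use $\mu_J\ge\mu_1+1$ and bound the sum of the other $b-1$ coordinates from below by $\binom{b-1}2$. This gives
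\[
G(\vmu)\le(b-1)(M-1)+b-2-b(k-1)=b(S-1)-(m+S).
\]
In all cases,
\[
G(\vmu)\le b(S-1)+b\,\one\{J=1\}-(m+S)\,\one\{J>m\}.
\]
Take expectations and use $\pr[J=1]\le p$ and $\pr[J>m]\ge1-mp$. We obtain the right side of \eqref{eq:vm}, so $p\ge v_m$.
\end{proof}

\begin{claim}
\label{clm:mixture}
There is a sorted mixture in which every arm is best with probability at most $V:=\max_mv_m$.
\end{claim}
\begin{proof}
Let $m$ attain the maximum. The right side of \eqref{eq:vm} holds strictly at $p=1$, so $V<1$. Put
\[
c=S-1+V,\qquad\Gamma(i)=c\,\frac{k-i}{i+S}.
\]
By \eqref{eq:vm},
\begin{equation}
\label{eq:gamma}
\Gamma(i)\ge1-iV\quad\text{for all }i\in[k],\text{ with equality at }i=m .
\end{equation}
Taking $i=1$ shows that $c>0$. For $2\le i\le k$ let
\[
\phi_i=\Gamma(i-1)-\Gamma(i)=\frac{c\,(k+S)}{(i+S)(i-1+S)}=\frac{c+\Gamma(i)}{i-1+S}.
\]
These numbers are positive and decreasing. By \eqref{eq:gamma}, $\phi_{m+1}\le V$ if $m<k$, and $\phi_m\ge V$ if $m\ge2$.

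Set $p_i=V$ for $i\le m$ and $p_i=\phi_i$ for $i>m$. Then $p_i\le V$ for all $i$. Since $\Gamma(k)=0$, we have $\sum_ip_i=mV+\Gamma(m)=1$. The tail $P_i=\sum_{j>i}p_j$ equals $1-iV$ for $i\le m$, and $\Gamma(i)$ for $i\ge m$. Define
\[
\theta_i=\frac{c+P_i-(i-1+S)p_i}{1-p_i}
=\begin{cases}
S-\dfrac{2(i-1)V}{1-V}&\text{if }i\le m,\\[8pt]
0&\text{if }i>m .
\end{cases}
\]
If $m\ge2$, the numerator in the definition of $\theta_m$ is $(m-1+S)(\phi_m-V)\ge0$. Hence $S=\theta_1\ge\theta_2\ge\dots\ge\theta_k\ge0$.

The mixture draws $J$ with probability $p_J$ and outputs the vector $\vmu^J$ given by
\[
\mu^J_J=M,\qquad\mu^J_i=k-i-\one\{i<J\}+\theta_i\quad(i\ne J).
\]
As $i\ne J$ increases, the integers $k-i-\one\{i<J\}$ run through $k-2,\dots,0$. So these coordinates lie in $[0,M-1]$ and decrease in steps of at least $1$. Thus $\vmu^J\in\cP$, and its best arm is $J$. The mean of coordinate $i$ is
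\[
p_iM+(1-p_i)(k-i+\theta_i)-P_i
=k-i+(i-1+S)p_i+(1-p_i)\theta_i-P_i
=k-i+c .
\]
Consecutive means differ by exactly $1$, so the mixture is sorted.
\end{proof}

Claims~\ref{clm:weak} and~\ref{clm:mixture} together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
The two bounds follow from Theorem~\ref{thm:general} and Lemma~\ref{lem:value}. For the threshold, a direct computation gives
\[
kv_m-1=\frac{(k-m)\big(k+m-1-S(k-1)\big)}{k+m(m-1+S)} .
\]
This is zero for $m=k$. It is positive for some $m\le k-1$ if and only if $S<2$, that is, $M/\Delta<k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Take $k=2$, $M=1$ and $\Delta=1-2\eta$. Then $S=2\eta/(1-2\eta)$ and
\[
V_2(S)=\max\Big\{\frac2{2+S},\frac12\Big\}=\max\Big\{1-\delta,\frac12\Big\}.
\]
As observed in \cite{DKTZ24}, a classification instance is a full-information instance with contexts $(\x,-\x)$ and rewards $((1+y)/2,(1-y)/2)$. Its best arm corresponds to the target label, so Theorem~\ref{thm:general}(2) gives part 1.

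Conversely, a classifier yields a full-information learner for two arms. Give it the point $(\x_1-\x_2)/2$, which has margin $\gamma/2$, and pull arm $1$ exactly when it predicts $+1$. Then give it a random label $y\in\{\pm1\}$ with mean $r_1-r_2$. The flip probability is $(1-|\mu_1-\mu_2|)/2\le\eta$, so this is an instance of Definition~\ref{def:online}. Target errors are exactly pulls of the worse arm, and part 2 follows from Theorem~\ref{thm:best}.

For part 3, note that in this simulation a pull of arm $a$ is a mistake with probability $(1-\mu_a+\mu_{3-a})/2$. Consider the payoff
\[
u(a,\vmu)=-(1-2\eta)\,\one\{\mu_a<\mu_{3-a}\}-(2\delta-1)\,\frac{1-\mu_a+\mu_{3-a}}2 .
\]
Since $\eta\ge1/3$, we have $2\delta-1\ge0$. So a classifier that guarantees target error rate $b$ and mistake rate $\eta+\eps$ guarantees payoff $-(1-2\eta)b-(2\delta-1)(\eta+\eps)$.

Now put mass $1-\delta$ on $(1,0)$ and mass $\delta$ on $(\eta,1-\eta)$. The mean is $(1-\eta,\eta)$, so this mixture is sorted. Arm $1$ has target error rate $\delta$ and mistake rate $\eta$. Arm $2$ has rates $1-\delta$ and $1-\eta$. Both arms have expected payoff $\eta-\delta=-(1-2\eta)\delta-(2\delta-1)\eta$. Theorem~\ref{thm:general}(1) therefore gives $(1-2\eta)(b-\delta)+(2\delta-1)\eps\ge0$, as claimed.
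\end{proof}

Corollary~\ref{cor:reward} and the asymptotics \eqref{eq:asymptotics} are proved in Appendix~\ref{app:omitted}.

\section{Conclusions and Open Problems}

Under subexponential LWE, the best guarantee of an efficient learner in a Massart bandit equals that of the best fixed arm against the worst sorted mixture. This holds for every payoff, and full information does not change the value. In particular, an efficient learner can always earn more than random play, but it can guarantee to find the best arm more often than random play only when $M/\Delta<k+1$. For classification this condition reads $\eta<1/3$.

Our results determine the leading term for a fixed number of arms. We do not know how quickly the advantage over $1/k$ must vanish, as a function of $\gamma$, when $M/\Delta\ge k+1$. We also leave open whether the same thresholds follow from the polynomial hardness of LWE, and whether they persist against learners that run in time $\exp((d/\gamma)^c)$ for some $c>0$.

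\appendix
\section{Omitted Proofs from Section~\ref{sec:value}}
\label{app:omitted}

\subsection{Proof of Corollary~\ref{cor:reward}}

Rescale so that $\Delta=1$ and $M=k-1+S$. By Theorem~\ref{thm:general}, it suffices to prove the following.

\begin{claim}
The payoff $\mu_a-\avg(\vmu)$ has value $(k-1)/2$. The payoff $\mu_a-\max_i\mu_i$ has value $-(1-1/k)S$.
\end{claim}
\begin{proof}
Every sorted mixture satisfies $\bar\mu_1-\avg(\bar\vmu)\ge(k-1)/2$. For the point mass at $(k-1,\dots,1,0)$, no arm does better than this. The first statement follows.

For $\vmu\in\cP$, the coordinates other than the largest sum to at least $\binom{k-1}2$. Therefore
\[
\max_i\mu_i-\avg(\vmu)\le\frac{k-1}kM-\frac1k\binom{k-1}2=\frac{k-1}2+\Big(1-\frac1k\Big)S .
\]
So in every sorted mixture, arm $1$ has expected regret at most $(1-1/k)S$.

Conversely, the vector $(M,k-2,\dots,1,0)\in\cP$ majorizes $\bar\vmu=(k-i+S/k)_{i\in[k]}$, since their $i$-th partial sums differ by $S(1-i/k)$. A vector majorized by another is a convex combination of its permutations, by the Hardy--Littlewood--P\'olya and Birkhoff theorems. This gives a sorted mixture with mean $\bar\vmu$ in which the largest coordinate is always $M$. Every arm then has expected regret at least $M-\bar\mu_1=(1-1/k)S$.
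\end{proof}

\subsection{Proof of the Asymptotics \eqref{eq:asymptotics}}

Write
\[
v_m=\frac{(1-S)k+S(m+1)}{k+m(m-1+S)} .
\]
If $S<1$, then $v_1\to1-S$. Also, $v_m\le1-S+(m+1)/(k+m(m-1))=1-S+O(k^{-1/2})$ uniformly in $m$.

If $S=1$, then $v_m=(m+1)/(k+m^2)\le1/(2\sqrt k)+1/k$. The choice $m=\lceil\sqrt k\rceil$ attains this bound asymptotically.

If $1<S\le2$, then $v_m\le0$ unless $x=m/k$ is at least $1-1/S-1/k$. On that range, $kv_m=(1-S+Sx)/x^2+o(1)$ uniformly. The function $(1-S+Sx)/x^2$ is maximized at $x=2(S-1)/S\le1$, where it equals $S^2/(4(S-1))$. \qed

\end{document}
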